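# NEAREST POINT MAPPINGS OF SEVERAL VARIABLES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Hilbert space, and let $F\colon X^n\to X$ be a nearest point mapping in each variable separately. No continuity is assumed. We show that if the image of $F$ is convex, then $F$ is, in each variable, the metric projection onto a closed convex set. If in addition $F$ is symmetric, $X$ is separable, and $n\ge 3$, then $X$ can be identified with a space $L^2(\mu)$ so that $F$ is the pointwise median of its arguments and $n+1$ fixed functions. For $n=2$ one further summand can occur, given by a self-dual cone. In finite dimensions we determine the symmetric mappings, for $n\ge2$, with no hypothesis on the image, up to the choice among equally near points.

2020 *Mathematics Subject Classification.* Primary 41A65, 46C05; Secondary 46B42, 52A27, 91B14.

## 1. Introduction

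Let $X$ be a real Hilbert space. For a nonempty closed convex set $D$, we write $P_D$ for the metric projection onto $D$, and $\mathcal T_D(p)$, $\mathcal N_D(p)$ for the closed tangent cone and the normal cone at $p\in D$. For a closed convex cone $K$, we write $K^\circ$ for its polar and $K^*=-K^\circ$. The cone is *self-dual* if $K=K^*$.

Domokos, Ingram, and Marsh [8] found algebraic conditions, with no continuity assumption, that force a mapping with closed image to be the metric projection onto a convex set. They were motivated in part by the question whether Chebyshev sets are convex, to which a negative answer in infinite dimensions has recently been announced [17]. We will need their description of the segments on which a projection is affine.

**Theorem 1.1.** [8, Theorem 3.1] *Let $P$ be the metric projection onto a closed convex set. Then $P$ is affine on $[x,y]$ if and only if both $x-Px$ and $y-Py$ are orthogonal to $Px-Py$.*

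This paper takes up the same program for mappings of several variables. Call $F\colon X^n\to X$ a *separate nearest point mapping* if
$$\|x_i-F(x)\|\le\|x_i-F(x')\|$$
whenever $x,x'\in X^n$ differ only in the $i$th variable. A *section* of $F$ is obtained by fixing some of the variables, and an *option set* is the image of a section of one variable. Thus each section of one variable selects nearest points in its option set. If all option sets are convex, we call $F$ a *separate projection*. We say that $F$ is *symmetric* if it is unchanged by permutations of its variables.

There are two basic symmetric examples. A *median mapping* on $L^2(\mu)$ has the form
$$F(x_1,\dots,x_n)=\operatorname{med}(x_1,\dots,x_n,c_0,\dots,c_n).$$
Here the median is taken pointwise, $c_0\le\dots\le c_n$ are measurable functions into $[-\infty,\infty]$, and $F(0)\in L^2(\mu)$. A *cone mapping* has the form
$$F(x,y)=y+P_K(x-y),\qquad K\text{ self-dual}.$$
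It is one of the lattice-like operations studied in [14].

In the theory of voting, separate nearest point mappings are known as strategy-proof rules for Euclidean preferences, and the symmetric ones are called anonymous. The case $X=\mathbb R$ goes back to Moulin [13]; see [3] for disconnected images. In the plane, the following is known.

**Theorem 1.2.** [10, 15] *Let $F$ be a separate nearest point mapping of $n\ge2$ variables on the Euclidean plane. Then $F$ is continuous if and only if its image is convex. If $F$ is continuous and symmetric, it is a median mapping in suitable orthonormal coordinates.*

Border and Jordan [5] obtained coordinatewise medians in $\mathbb R^d$, but for a larger class of preferences that singles out the axes in advance. The method of option sets is discussed in [6]. Jia [9] recently proved a rigidity theorem in finite dimensions, and used it to show that the coordinatewise median is optimal among anonymous rules.

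Our objective is to prove the following three results.

- In every Hilbert space, a separate nearest point mapping with convex image is a separate projection (Theorem 3.1). In particular, this holds when $F$ is onto.
- In a separable Hilbert space, a symmetric separate nearest point mapping with convex image is a median mapping if $n\ge3$ (Theorem 5.1). If $n=2$, it is the orthogonal direct sum of a cone mapping and a median mapping (Theorem 4.1).
- In finite dimensions, every symmetric separate nearest point mapping with $n\ge2$ is obtained from one of these by passing to a nearest point of its image. The image is a product of closed subsets of orthogonal lines (Theorem 6.1).

In the second result no order is given on $X$. The lattice structure is produced by $F$, and $\mu$ may have no atoms, so that there are no coordinate axes to be found. In finite dimensions the first two results overlap with the literature above, and we claim no priority for that case. The third result assumes neither continuity nor convexity, and goes beyond Theorem 1.2 even in the plane.

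## 2. Preliminaries

Throughout, $F$ is a separate nearest point mapping, $C$ is its image, and $N(z)=F(z,\dots,z)$. Following Asplund [1], for a nonempty set $D$ we put
$$\Phi_D(x)=\sup_{p\in D}\big(\langle x,p\rangle-\tfrac12\|p\|^2\big)=\tfrac12\|x\|^2-\tfrac12 d(x,D)^2 .$$
This function is convex, and every nearest point of $D$ to $x$ is a subgradient at $x$. Standard facts of convex analysis can be found in [4].

**Observation 2.1.** *Setting several variables of $F$ equal to one another gives a separate nearest point mapping. The point $N(z)$ is a nearest point of $C$ to $z$, the set $C$ is closed, and*
$$\|z-F(x)\|\le d(z,C)+2\sum_i\|x_i-z\|.\tag{1}$$

*Proof.* If several variables equal $z$ and we change them one at a time, the distance from $z$ to the value never decreases. This gives all assertions but (1). Replacing $x_i$ by $z$ decreases the distance from $z$ to the value by at most $2\|x_i-z\|$, and this gives (1). □

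An orthogonal projection $\Pi$ onto a closed subspace *splits* a set $D$ if $D=\Pi D+(I-\Pi)D$. It *splits* $F$ if $\Pi F(x)$ depends only on the $\Pi x_i$, and likewise for $I-\Pi$. We write $E(D)$ for the closed span of $D-D$, and call $D$ *full* if $E(D)=X$. A *band* of $L^2(\mu)$ is a multiplication by an indicator function. All measures are finite. Recall that an orthogonal projection commuting with all bands is a band.

**Observation 2.2.** *Let $D$ be a closed convex set containing no line. Any two projections $\Pi,\Pi'$ that split $D$ and have range in $E(D)$ commute.*

*Proof.* We may assume that $D$ is full. Each normal cone is then pointed, and is invariant under $\Pi$, $\Pi'$, and their complements. For a normal $\nu$, the vectors $\Pi\Pi'(I-\Pi)\nu$ and $\Pi(I-\Pi')(I-\Pi)\nu$ lie in one such cone and have sum $0$. So they vanish. The normals span a dense subspace because $D$ contains no line. Hence $\Pi\Pi'=\Pi\Pi'\Pi$, which is self-adjoint. □

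**Observation 2.3.** *A nonempty closed convex set $D\subset L^2(\mu)$ that is split by all bands is an order interval $\{p: a\le p\le b\}$, where $a$ and $b$ may take infinite values.*

*Proof.* The set is closed under maxima, minima, and convex combinations with measurable coefficients. Take $a$ and $b$ to be its essential infimum and supremum. □

For a closed set $T\subset\mathbb R$, a *clamp* is a function $t\mapsto\operatorname{med}(t,\alpha,\beta)$ on $T$, with $\alpha,\beta\in T\cup\{\pm\infty\}$. The next argument is essentially Moulin's [13].

**Observation 2.4.** *If $f\colon T^n\to T$ is symmetric and is a clamp in each variable, then $f(t)=\operatorname{med}(t_1,\dots,t_n,c_0,\dots,c_n)$ with $c_j\in T\cup\{\pm\infty\}$.*

*Proof.* A clamp equals $\max\{\alpha,\min\{t,\beta\}\}$, where $\alpha\le\beta$ are its limits at the two ends of $T$. Limits of clamps are clamps. Expanding in one variable after another, we get
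$$f(t)=\max_S\min\{a_S,\ t_i\ (i\in S)\},$$
where the iterated limits $a_S$ increase with $S\subset\{1,\dots,n\}$. By symmetry we may replace $a_S$ by $c_{|S|}$, where $c_j=\max_{|S|=j}a_S$. The resulting expression is the median. □

**Observation 2.5.** *Median mappings, cone mappings, and their orthogonal direct sums are symmetric separate projections.*

*Proof.* In each variable, a median mapping is the projection onto an order interval. A cone mapping equals $P_{y+K}(x)$. By Moreau's decomposition, the identity $P_Kw-P_K(-w)=w$ is equivalent to self-duality of $K$, and this identity expresses the symmetry. □

## 3. Properties of separate nearest point mappings

Symmetry is not assumed in this section. We show that $F$ satisfies a linear differential equation in the sense of distributions. Mixed derivatives were used in a related way for smooth random voting rules in [2].

**Lemma 3.1.** *Let $V\subset X$ be a finite dimensional subspace, $f=P_VF|_{V^n}$, and $\varphi=\Phi_C|_V$. Then $f$ is locally bounded and measurable. Let $A_i=\partial f/\partial x_i$ in the sense of distributions.*

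(a) *If $\langle f,v\rangle\le\alpha$ almost everywhere on a product of open balls, then this holds everywhere on that product.*

(b) *For $j\ne i$, we have $\big((x_j-x_i)\cdot\nabla_{x_j}\big)A_i=0$.*

(c) *The matrix $A_i$ is symmetric, and $0\le A_i\le D^2\varphi(x_i)$.*

*Proof.* Local boundedness follows from (1). Put $\Phi_i=\langle x_i,f\rangle-\frac12\|F\|^2$. This function is convex in $x_i$, with subgradient $f$. By induction on $n$, both $f$ and $\|F\|$ are measurable when $x_n$ is fixed. As $\Phi_n$ is continuous in $x_n$, it is jointly measurable. Hence so are $f$, which equals $\nabla_{x_n}\Phi_n$ almost everywhere, and $\|F\|$.

Statement (a) is a property of subgradients when $n=1$, and follows in general by Fubini's theorem and induction.

The matrix $A_i$ is the Hessian of $\Phi_i$ in $x_i$, so it is symmetric and non-negative. From $\Phi_j=\Phi_i+\langle x_j-x_i,f\rangle$ we get $\nabla_{x_i}\Phi_j=A_i(x_j-x_i)$. Differentiating the $b$th component with respect to the $a$th coordinate of $x_j$ gives
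$$(A_i)_{ab}=(A_i)_{ba}+\sum_c(x_j-x_i)_c\,\partial_{j,a}\partial_{i,b}f_c .$$
Since $\partial_{j,a}f_c=\partial_{j,c}f_a$, this is (b).

Now use the coordinates $z=x_i$ and $w_j=x_j-x_i$ for $j\neq i$. In these coordinates $\partial_zf=\sum_jA_j\ge A_i$. By (b), $A_i$ is invariant under $w\mapsto tw$ for $t>0$. Hence $A_i\le\partial_z[f(z,tw)]$ for every $t>0$. By (1), $f(z,tw)$ is an $\varepsilon$-subgradient of $\varphi$ at $z$, where $\varepsilon\to0$ as $t\to0$. So $f(z,tw)\to\nabla\varphi(z)$ almost everywhere and locally boundedly, and (c) follows. □

**Theorem 3.1.** *For a separate nearest point mapping $F$ on any real Hilbert space, the following are equivalent.*

(i) *The image of $F$ is convex.*

(ii) *$F$ is a separate projection.*

(iii) *$F$ is continuous.*

*Proof.* If $C$ is convex, then $\nabla\Phi_C=P_C$ is nonexpansive, so $0\le A_i\le I$. Thus $f$ agrees almost everywhere with a mapping that is nonexpansive in each variable. By Lemma 3.1(a), the two agree everywhere. Since $V$ is arbitrary, $F$ is nonexpansive in each variable. Each option set is then the fixed point set of a nonexpansive mapping, and is convex.

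Clearly (ii) implies (iii). If $p$ is a nearest point of $C$ to $z$, then $N=p$ on $[p,z)$. So (iii) makes $C$ a Chebyshev set with continuous nearest point mapping, and such a set is convex [7, 12.8]. □

When $C$ is convex or $\dim X<\infty$, let $G$ be the set of points that have a unique nearest point in $C$. In the first case $G=X$. In the second, $G$ is the set where $\Phi_C$ is differentiable, so its complement has measure zero. In both cases $C\subset G$.

**Lemma 3.2.** *Suppose that $C$ is convex or $\dim X<\infty$.*

(a) *$F$ is continuous at each point of $G^n$.*

(b) *If $O$ is an option set whose fixed variables lie in $G$, then $\Phi_C-\Phi_O$ is convex.*

(c) *For $x\in G^n$, the value $F(x)$ is unchanged when $x_i$ is replaced by $N(x_i)$.*

*Proof.* For convex $C$, (a) and (b) follow from Theorem 3.1 and Lemma 3.1(c).

Let $\dim X<\infty$. By Lemma 3.1(c), $\Phi_C-\Phi_O$ is convex for almost all values of the fixed variables. For such $O$, the function $\Phi_O$ is differentiable at $x_i\in G$, and its first order remainder there lies between $0$ and that of $\Phi_C$. So the oscillation of its subgradients on a ball about $x_i$ tends to $0$ with the radius, uniformly in $O$. The essential oscillation of $F$ near $x\in G^n$ therefore tends to $0$, and Lemma 3.1(a) gives (a). Now (b) follows by passing to limits.

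For (c), $\Phi_C$ is affine on $[x_i,N(x_i)]\subset G$. By (b), $\Phi_O$ is affine on this segment and differentiable at its points. So its gradient is constant there. □

**Lemma 3.3.** *Let $n=2$ and $\dim X<\infty$. If $x,y,z\in G$ and $y\in[x,z]$, then*
$$F(x,z)+N(y)=F(x,y)+F(y,z).\tag{2}$$

*Proof.* By Lemma 3.1(b), $\partial_s\partial_tF(u+s\theta,u+t\theta)=0$ as a distribution in $(u,\theta,s,t)$ on $\{s>t\}$. So the mixed second differences in $s$ and $t$ vanish almost everywhere. Let the four corners tend to $(x,z)$, $(y,y)$, $(x,y)$, $(y,z)$, and apply Lemma 3.2(a). □

## 4. Characterization for two variables

**Theorem 4.1.** *Let $X$ be separable. A mapping $F\colon X^2\to X$ is a symmetric separate nearest point mapping with convex image if and only if, for some orthogonal decomposition $X=X_0\oplus L^2(\mu)$, it is the direct sum of a cone mapping on $X_0$ and a median mapping on $L^2(\mu)$.*

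Sufficiency follows from Observation 2.5 and Theorem 3.1. For necessity, $F$ is a separate projection by Theorem 3.1. After a translation, $0\in C$. Then $F$ depends only on the components of its variables in $E(C)$, and has values in $E(C)$. The zero mapping on $E(C)^\perp$ is a median mapping, so we may assume that $C$ is full.

Until Lemma 4.2 we do not use symmetry.

**Lemma 4.1.** *For each $w\in X$ there is a convex function $\varphi_w$, Lipschitz on $C$ and equal to $+\infty$ elsewhere, such that $F(x,y)=p$ if and only if $x-p\in\partial\varphi_{x-y}(p)$. For $p\in C$ and $a,b\in X$,*
$$\lim_{t\downarrow0}\frac{F(p+ta,p+tb)-p}{t}=a-P_{\partial\varphi_{a-b}(p)}(a).\tag{3}$$

*Proof.* Let $B_w(p)=\{u: F(p+u,p+u-w)=p\}$. Metric projections are constant along outward normal rays, so $B_{tw}=tB_w$ for $t>0$. Thus $J_t(z)=F(z,z-tw)$ equals $(I+tB_w)^{-1}z$.

Since $F$ is monotone in each variable, $J_t$ is monotone. For $u\in B_w(p)$ and $u'\in B_w(p')$, this says that $\langle p-p',\,p-p'+t(u-u')\rangle\ge0$ for all $t>0$. Hence $B_w$ is monotone and $J_1$ is nonexpansive. Also $J_1$ is a gradient, as one sees by mollifying on finite dimensional subspaces, where $A_1+A_2$ is symmetric. A nonexpansive gradient of a convex function is a proximal mapping [12]. So $B_w=\partial\varphi_w$ for a lower semicontinuous convex function $\varphi_w$.

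The domain of $B_w$ lies in $C$. For $p\in C$, the vector $(p-J_tp)/t\in B_w(J_tp)$ has norm at most $\|w\|$, and a weak cluster point as $t\downarrow0$ belongs to $B_w(p)$. So $\varphi_w$ has domain $C$ and is Lipschitz there. Formula (3) is the convergence of the Yosida approximations of $B_{a-b}-a$ to its element of least norm [4, Chapter 23]. □

Call $p\in C$ *regular* if every $\partial\varphi_w(p)$ is a single point $\nabla\varphi_w(p)$. The limit in (3) is Lipschitz in $b$, so it suffices to check this for a countable dense set of $w$.

The directional derivative of $P_D$ at $p\in D$ is the projection onto $\mathcal T_D(p)$ [16]. Let $K(p)$ be the tangent cone of $F(X,p)$ at a regular point $p$. Then (3), with $b=0$, gives
$$\nabla\varphi_w(p)=P_{K(p)^\circ}w.\tag{4}$$
The limit in (3) is therefore $b+P_{K(p)}(a-b)$. Taking $a=0$, we see that the tangent cone of $F(p,X)$ at $p$ is $K(p)^*$.

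There are many regular points. Let $D\subset C$ be closed, convex, and full. Choose a bounded sequence $d_0,d_1,\dots$ in $D$ such that the $d_k-d_0$ span a dense subspace, and put
$$\xi=d_0+\sum_{k\ge1}2^{-k}\tau_k(d_k-d_0),$$
where the $\tau_k$ are independent and uniformly distributed on $[0,1]$. A convex function of one variable is differentiable almost everywhere. Hence, for $p\in C$ and $0<\varepsilon<1$, the point $(1-\varepsilon)p+\varepsilon\xi$ is almost surely regular. In particular, *the regular points $y\in D$ with $\mathcal T_D(y)=X$ are dense in $D$.*

From now on $F$ is symmetric, so every $K(p)$ is self-dual. Put $O(y)=F(X,y)$. For a cone $K$ that occurs as some $K(y)$, its *cell* is the closed convex set
$$Z=\{p\in C: P_{K^\circ}w\in\partial\varphi_w(p)\text{ for all }w\}.$$
The union of the cells is dense in $C$.

**Lemma 4.2.** *Each cell $Z$ is full, and $O(y)\subset Z$ for all $y\in Z$.*

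*Proof.* At a regular point, (4) gives
$$\langle\nabla\varphi_w,a\rangle\le\|w\|\,\|\nabla\varphi_a\|=\|w\|\langle\nabla\varphi_a,a\rangle^{1/2}.$$
Let $y,y+a\in C$, and take $\xi$ as above with $D=C$. For almost every $\xi$, almost every point of the segment $(1-\varepsilon)[y,y+a]+\varepsilon\xi$ is regular. Integrating along it and letting $\varepsilon\to0$, we get
$$\varphi_w(y+a)-\varphi_w(y)\le\|w\|\big(\varphi_a(y+a)-\varphi_a(y)\big)^{1/2}.$$

Now let $y\in Z$ be regular, and let $q=y+a\in O(y)$. Since $F(q,y)=q$, the point $q$ minimizes $\varphi_a$. So $\varphi_w(q)\le\varphi_w(y)$ for every $w$. For $w\in K$, the point $y$ minimizes $\varphi_w$, and hence so does $q$. If $q$ is regular, this means that $K\subset K(q)$, and self-duality gives $K=K(q)$.

The set $O(y)$ is full, because its tangent cone at $y$ is $K$. So regular points are dense in it, and $O(y)\subset Z$. Thus $Z$ is full, regular points are dense in $Z$, and the inclusion extends to all $y\in Z$ by continuity. □

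**Lemma 4.3.** *Let $Z$ be the cell of $K$. There is a differentiable function $k$ on $X$, vanishing on $Z$ and satisfying $k=\frac12\|\nabla k\|^2$, such that for $x\in X$ and $y\in Z$,*
$$\tfrac12\|x-F(x,y)\|^2=\tfrac12\|P_{K^\circ}(x-y)\|^2+k(x),\tag{5}$$
$$F(x,y)=y+P_K(x-y)-\nabla k(x).\tag{6}$$

*Proof.* Let $\delta(x,y)$ be the left side of (5). Put $w=x-y$, $b=P_{K^\circ}w$, $r=y+P_Kw$, and $q=F(x,y)$. The point $q\in Z$ minimizes $\frac12\|\cdot-x\|^2+\varphi_w$, and $\varphi_w$ is affine on $Z$ with slope $b$. So $q=P_Z(r)$.

Replacing $x$ by $x+sb$, with $s\ge0$, does not change $r$, and hence does not change $q$. Therefore $b\in\mathcal N_{O(y)}(q)$, and $\langle b,q-y\rangle\ge0$. Also $q-y\in K$. This is clear for regular $y$, and follows in general by continuity. So $b\perp q-y$, and hence $b\perp r-q$. We obtain
$$\delta(y+w,y)=\tfrac12\|P_{K^\circ}w\|^2+\tfrac12d(y+P_Kw,Z)^2 .$$
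The right side has gradient $r-q$ in $y$, while $\delta$ has the jointly Lipschitz gradient $x-q$ in its first variable. Consequently, for $y'\in Z$,
$$\delta(x,y')=\delta(x,y)-\langle b,y'-y\rangle+O(\|y'-y\|^2).$$
It follows that $k(x)=\delta(x,y)-\frac12\|P_{K^\circ}(x-y)\|^2$ does not depend on $y\in Z$. We have $k(x)=\frac12\|r-q\|^2$ and $\nabla k(x)=x-q-b=r-q$. Taking $x=y$ shows that $k$ vanishes on $Z$. □

The next lemma produces linear projections from $F$.

**Lemma 4.4.** *Let $Z,Z'$ be the cells of $K,K'$. Then $Z\cap Z'\ne\emptyset$, and there is a projection $\Pi$ that splits $K$, with*
$$K'=(I-2\Pi)K\qquad\text{and}\qquad\Pi(Z'-Z)\subset K.$$
*For $q\in Z\cap Z'$ and $x\in Z'$, the function $k$ of $Z$ satisfies $\nabla k(x)=\Pi(x-q)$.*

*Proof.* Let $k'$ be the function of $Z'$, and let $g=P_K-P_{K'}$. Applying (6) to $F(x,y)=F(y,x)$ gives
$$g(x-y)=\nabla k(x)-\nabla k'(y)\qquad(x\in Z',\ y\in Z).\tag{7}$$

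Let $u\in Z'-Z'$ and $\varepsilon>0$. Since $Z$ is full, there are $v\in X$ and $y\in Z$ with $\|u-v\|<\varepsilon$ and $y-tv\in Z$ for small $t>0$. The mapping $g$ is $2$-Lipschitz. So for these $t$, whenever $x,x+tu\in Z'$,
$$\big\|\nabla k(x+tu)-\nabla k(x)-\nabla k'(y)+\nabla k'(y-tv)\big\|\le2\varepsilon t.\tag{8}$$
Thus the increments of $\nabla k$ over equal small steps $tu$ in $Z'$ agree up to $4\varepsilon t$. Subdividing a segment and letting $\varepsilon\to0$ shows that $\nabla k$ is affine on $Z'$.

Its linear part extends to a bounded operator $\Pi$, which is self-adjoint because $\nabla k$ is a gradient. Comparing quadratic terms in $k=\frac12\|\nabla k\|^2$ gives $\Pi=\Pi^2$. Likewise $\nabla k'$ is affine on $Z$, and by (8) it has the same linear part.

Choose $x_0\in Z'$ and $y_0\in Z$ with $\mathcal T_{Z'}(x_0)=\mathcal T_Z(y_0)=X$. By Lemma 4.2, $q_0=F(x_0,y_0)\in Z\cap Z'$. Both gradients vanish on $Z\cap Z'$, which gives the formula for $\nabla k$. By (7), $g=\Pi$ on the closed convex cone $W$ generated by $Z'-Z$.

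We claim that $K\subset W$. Let $v\in W^*$, so that $v\in\mathcal N_Z(q_0)$, and let $t>0$. Since $O(y)\subset Z$ for $y\in Z$, and $q_0\in O(y_0)$, the point $y_0$ minimizes $\delta(q_0+tv,\cdot)$ on $Z$. By (5), $P_{K^\circ}(q_0+tv-y_0)=0$. Letting $t\to\infty$ gives $v\in K$. So $W^*\subset K$, and the claim follows by duality. In the same way, $-K'\subset W$.

For $a\in K$ we now have $P_{K'}a=(I-\Pi)a$. Hence $(I-\Pi)K\subset K'$ and $\Pi K\subset-K'$. The same inclusions hold with $K$ and $K'$ exchanged. Therefore $\Pi$ splits $K$, and $K'=(I-2\Pi)K$. Finally, for $w\in W$,
$$\Pi w=g(w)=\Pi\big(P_Kw+P_K(-w)\big)\in K.\qquad\square$$

Fix one of the cones $K$, and write $v^\pm=P_K(\pm v)$. By Observation 2.2, the projections that split $K$ form a Boolean algebra $\mathcal B$, which is closed under strong limits. Call $v$ *signed* if $v^+=\Pi v$ for some $\Pi\in\mathcal B$.

**Lemma 4.5.** *The set of signed vectors is closed. There is a largest $\Lambda\in\mathcal B$ such that all vectors of $\Lambda X$ are signed. One can identify $\Lambda X$ with a space $L^2(\mu)$ so that $\Lambda K$ is the positive cone and the members of $\mathcal B$ below $\Lambda$ are the bands.*

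*Proof.* Let $v_j\to v$ with $v_j^+=\Pi_jv_j$, and let $T$ be a weak operator cluster point of the $\Pi_j$. Then $0\le T\le I$, both $T$ and $I-T$ preserve $K$, and $(I-T)v^++Tv^-=0$. Both terms lie in $K$, so both vanish. The strong limit $\Pi$ of the powers $T^j$ preserves $K$, and so does $I-\Pi=\sum_{j\ge0}T^j(I-T)$. Thus $\Pi\in\mathcal B$ and $\Pi v=v^+$.

The property required of $\Lambda$ passes to smaller members of $\mathcal B$ and to orthogonal sums, so a largest $\Lambda$ exists.

Order $\Lambda X$ by $\Lambda K$. If $v^+=\Pi v$, $u\ge0$, and $u\ge v$, then $u\ge\Pi u\ge v^+$. So $\Lambda X$ is a vector lattice with $v\vee0=v^+$. Positive vectors have non-negative inner products, and $v^+\perp v^-$. Hence the norm is a lattice norm whose square is additive on disjoint vectors. Such a Banach lattice is lattice isometric to some $L^2(\mu)$ [11, Theorem 1.b.2], and separability allows $\mu$ to be finite. The last assertion follows because $\mathcal B$ is commutative and contains the bands. □

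Put $X_0=(I-\Lambda)X$.

**Lemma 4.6.** *The set $C$ is the product of $X_0$ and an order interval in $L^2(\mu)$.*

*Proof.* Let $p\in C$ and $\nu\in\mathcal N_C(p)$. By Lemma 3.2(c), $F(p+t\nu,y)=F(p,y)$ for $t\ge0$. So $\delta(p+t\nu,y')-\delta(p+t\nu,y)$ is affine in $t$. Take $y,y'$ in the cell of a cone $K'$, use (5), and differentiate as $y'$ moves away from $y$. Since the cell is full, $P_{K'}(p-y+t\nu)$ is affine in $t\ge0$.

By Lemma 4.4, the same is true with $K$ in place of $K'$. By density, it is then true for all $y\in C$. Theorem 1.1 now gives
$$\langle\nu^+,v^+\rangle=0=\langle\nu^-,v^-\rangle\qquad\big(\nu\in\mathcal N_C(p),\ v\in\mathcal T_C(p)\big).\tag{9}$$
Indeed, let $v=y-p$. The theorem and Moreau's decomposition show that $(t\nu-v)^+\perp v^+$ and $(t\nu-v)^-\perp v^-$. Divide by $t$ and let $t\to\infty$.

For $\Pi\in\mathcal B$, (9) implies that $\Pi\nu^+$ and $-\Pi\nu^-$ are normals at $p$. Since $C$ is the intersection of its supporting half-spaces, every $\Pi\in\mathcal B$ splits $C$.

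Write $a\in K$ as an orthogonal sum $v+\nu$, with $v\in\mathcal T_C(p)$ and $\nu\in\mathcal N_C(p)$. By (9),
$$0=\langle v,\nu\rangle=-\langle v^+,\nu^-\rangle-\langle v^-,\nu^+\rangle .$$
So $v^++\nu^+$ is orthogonal to $v^-+\nu^-$, and therefore $v^-+\nu^-=a^-=0$. Hence $K$ is the sum of $K\cap\mathcal T_C(p)$ and $K\cap\mathcal N_C(p)$. These two cones are orthogonal, since inner products between them are both non-negative and non-positive. Thus $K\cap\mathcal N_C(p)=\Pi_pK$ with $\Pi_p\in\mathcal B$. Similarly, $(-K)\cap\mathcal N_C(p)=-\Pi_p'K$ with $\Pi'_p\in\mathcal B$. We have $\Pi_p(C-p)\subset-K$, and $\Pi_p\Pi'_p=0$ because $C$ is full.

Let $v\in\Pi_pX$, $q=P_C(p+v)$, and $\nu=p+v-q$. Then $\Pi_p\Pi_q(q-p)\in K\cap(-K)=\{0\}$. Hence
$$\Pi_qv=\Pi_p\nu^+\in K,\qquad(I-\Pi_q)v=\Pi_p(I-\Pi_q)(q-p-\nu^-)\in-K .$$
So $v$ is signed, and $\Pi_p\le\Lambda$. Likewise $\Pi'_p\le\Lambda$. All normals of $C$ therefore lie in $\Lambda X$, and Observation 2.3 completes the proof. □

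*Proof of Theorem 4.1.* Let $Z$ be the cell of $K$. Let $Z'$ be any cell, with $\Pi$ and $q$ as in Lemma 4.4. We first show that $\Pi\le\Lambda$.

Let $x$ lie in a third cell, whose cone is $(I-2\Pi'')K$. Apply Lemma 4.4 to this cell and $Z$, and then to this cell and $Z'$. We get
$$\Pi\Pi''(x-q)\in K,\qquad\Pi(I-\Pi'')(x-q)\in-K .$$
So $\Pi(x-q)$ is signed. By Lemma 4.5 this holds for all $x\in C$, and by Lemma 4.6 it holds for all $x\in q+X_0$. Maximality of $\Lambda$ gives $\Pi(I-\Lambda)=0$.

Thus the cone of an arbitrary cell $Z$ is $K_0\times\sigma_ZL^2(\mu)_+$. Here $K_0=(I-\Lambda)K$, and $\sigma_Z$ is a function with values $\pm1$. By Lemma 4.4, if $y\in Z$ and $x\in Z'$, then $y\le x$ on $\{\sigma_Z=1,\ \sigma_{Z'}=-1\}$.

Let $c$ be the essential supremum, over all cells $Z$ and all $y\in Z$, of the functions equal to $y$ on $\{\sigma_Z=1\}$ and to $-\infty$ elsewhere. Every $y\in Z$ then satisfies $y\le c$ where $\sigma_Z=1$, and $y\ge c$ where $\sigma_Z=-1$.

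For $x\in Z'$ and $y\in Z$, we evaluate (6) using Lemma 4.4. On $X_0$ we get the cone mapping of $K_0$. On $L^2(\mu)$ we get $\max\{x,y\}$ where both signs are $1$, $\min\{x,y\}$ where both are $-1$, and $q=c$ where they differ. In each case this is $\operatorname{med}(x,y,c)$. By continuity, the formula holds on $C^2$.

Let $[a,b]$ be the order interval of Lemma 4.6. We may truncate $c$ so that $a\le c\le b$. By Lemma 3.2(c), the second component of $F$ is $\operatorname{med}(x,y,a,c,b)$ on all of $X^2$. □

## 5. Characterization for three or more variables

**Theorem 5.1.** *Let $X$ be separable and $n\ge3$. A mapping $F\colon X^n\to X$ is a symmetric separate nearest point mapping with convex image if and only if there is a linear isometry of $X$ onto a space $L^2(\mu)$ that turns $F$ into a median mapping.*

Write $F_z$ for the section in which one variable equals $z$, and $C_z$ for its image. Let $\mathcal B(F)$ be the set of projections that split $F$ and have range in $E(C)$. The task is to show that the lattice structures given by different sections agree.

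**Lemma 5.1.** *Let $F$ be a median mapping of $n\ge2$ variables. Then $\mathcal B(F)$ consists of the bands with range in $E(C)$. For every $y$ we have $\mathcal B(F_y)\subset\mathcal B(F)$, with equality for a dense set of $y\in C$.*

*Proof.* The space $E(C)$ consists of the functions supported on $S=\{c_0<c_n\}$. The section $F_y$ is the median mapping whose constants are the middle $n$ of $y,c_0,\dots,c_n$. For a dense set of $y\in C$, we have $c_0<y<c_n$ and $y\ne c_1$ on $S$. For these, $E(C_y)=E(C)$.

Iterating, we find an option set $O$ with $E(O)=E(C)$. It is an order interval, and it contains no line because the fixed variables are finite. By Observation 2.2, each member of $\mathcal B(F)$ commutes with all bands, and so is a band. Conversely, all bands split $F$. The same description applies to $F_y$; when $n=2$, use the option set $C_y$ itself. □

**Lemma 5.2.** *Let $F$ be a symmetric separate projection of $n\ge3$ variables. Suppose that each $F_z$ is a median mapping in some representation of $X$. If $\Pi\in\mathcal B(F_z)$ and $\Pi z'=\Pi z$, then $\Pi\in\mathcal B(F_{z'})$ and $\Pi F_{z'}=\Pi F_z$.*

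*Proof.* By Lemma 5.1, for a dense set of $y\in C_z$ we have $\Pi\in\mathcal B(F_{z,y})\subset\mathcal B(F_y)$. So $\Pi F_{y,z'}=\Pi F_{y,z}$, and therefore $\Pi\in\mathcal B(F_{y,z'})\subset\mathcal B(F_{z'})$.

By continuity, $\Pi F_{z'}$ and $\Pi F_z$ agree whenever one of their variables lies in $C_z$. In particular $\Pi C_z\subset\Pi C_{z'}$, and exchanging $z$ and $z'$ gives equality. Now apply Lemma 3.2(c) to both sections. □

**Lemma 5.3.** *Let $F$ be a symmetric separate projection of $n\ge2$ variables on a separable space. Then $E(C_z)=E(C)$ for a dense set of $z\in C$.*

*Proof.* We may assume that $C$ is full. By Observation 2.1 and Theorem 3.1, $(x,y)\mapsto F(x,\dots,x,y)$ is a separate projection with image $C$. Let $z$ be one of its regular points. Its two option sets at $z$ are $C_z$ and $F(z,\dots,z,X)\subset C_z$. Their tangent cones at $z$ are $K(z)$ and $K(z)^*$. So $K(z)^\perp\subset K(z)^*\subset K(z)$, and $K(z)^\perp=\{0\}$. □

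*Proof of Theorem 5.1.* Sufficiency follows from Observation 2.5 and Theorem 3.1. For necessity, $F$ is a separate projection, and as before we may assume that $C$ is full.

We first show that all sections $F_z$ are median mappings. For $n>3$ this is the induction hypothesis. Let $n=3$. The sets $C_z$ are at finite Hausdorff distance from one another, so they have a common lineality space $L$. Similarly, all option sets have a common recession cone $R$. Let $Y$ be the span of $R\cap L$.

In the representation of $F_z$ given by Theorem 4.1, $Y$ is the sum of $X_0$ and the band on which the median is $\max\{x,y\}$ or $\min\{x,y\}$. Hence
$$P_YF(x,y,z)=P_Yy+P_{R\cap L}(x-y).$$
This does not depend on $z$, so by symmetry it is constant. Therefore $Y=\{0\}$, and $X_0=\{0\}$ for every section.

Choose $z_0\in C$ with $C_{z_0}$ full, and represent $F_{z_0}$ as a median mapping on $X=L^2(\mu)$. Let $\Pi$ be a band, and put $\zeta=(I-\Pi)z_0$. We show that $\Pi$ splits $F$.

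By Lemma 5.2, applied to $I-\Pi$, the projection $\Pi$ splits $F_{\eta+\zeta}$ for every $\eta\in\Pi X$. Hence
$$F^\Pi(\eta_1,\dots,\eta_n)=\Pi F(\eta_1+\zeta,\dots,\eta_n+\zeta)$$
is a symmetric separate projection on $\Pi X$. Its image $C^\Pi$ contains $\Pi C_{z_0}$, so it is full in $\Pi X$. By Lemma 5.3, $\Pi\in\mathcal B(F_{\eta+\zeta})$ for a dense set of $\eta\in C^\Pi$. Lemma 5.2 and continuity give
$$\Pi F(x)=F^\Pi(\Pi x_1,\dots,\Pi x_n)\quad\text{whenever }\Pi x_n\in C^\Pi.\tag{10}$$

Also $P_C(\eta+\zeta)=P_{C^\Pi}\eta+\zeta$, since $(I-\Pi)F_{\eta+\zeta}=(I-\Pi)F_{z_0}$. Take $\eta=\Pi p$ with $p\in C$. The variational inequality for $P_C$, tested at $p$, gives $\|\eta-P_{C^\Pi}\eta\|^2\le0$. So $\Pi C\subset C^\Pi$.

The same conclusions hold for $I-\Pi$. With (10), they show that $C=C^\Pi+C^{I-\Pi}$. By Lemma 3.2(c), formula (10) and its counterpart hold for all $x$. Thus every band splits $F$.

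By Observation 2.3, all option sets are order intervals. For $t\in\mathbb Q^n$, let $f_\omega(t)$ be the value at $\omega$ of $F$ applied to the constant functions $t_1,\dots,t_n$. For almost every $\omega$, $f_\omega$ extends to a symmetric function on $\mathbb R^n$ that is a clamp in each variable. Observation 2.4 represents it as a median, and the constants constructed there are measurable in $\omega$. Finally, $F(x)(\omega)=f_\omega(x(\omega))$ for simple functions with rational values, and hence for all $x$. □

## 6. Characterization without convexity

**Theorem 6.1.** *Let $\dim X<\infty$, and let $F$ be a symmetric separate nearest point mapping of $n\ge2$ variables, with arbitrary image $C$. Then there is an orthogonal decomposition $X=X_0\oplus\mathbb R^m$, with $X_0=\{0\}$ if $n\ge3$, that has the following properties.*

(i) *$C=X_0\times C_1\times\dots\times C_m$, where the $C_\alpha\subset\mathbb R$ are closed.*

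(ii) *There is a direct sum $\widehat F$ of a cone mapping on $X_0$ and a median mapping on $\mathbb R^m$ such that, for every $x$, the point $F(x)$ is a nearest point of $C$ to $\widehat F(x)$.*

Example 7.3 gives the converse. For a unit vector $e$, call $x_e=\langle x,e\rangle$ the *height* of $x$. We say that $e$ *separates* $F$ if the projection onto $\mathbb Re$ splits the restriction of $F$ to $G^n$.

**Lemma 6.1.** *If $e$ separates $F$, then $C=C_e\times C'$ with $C_e\subset\mathbb R$ and $C'\subset e^\perp$. On $G^n$, the height of $F(x)$ is the median of the heights of the $N(x_i)$ and $n+1$ constants in $C_e\cup\{\pm\infty\}$. For $h\in C_e$, $F$ maps $(he+e^\perp)^n$ into $he+e^\perp$.*

*Proof.* Since $\nabla\Phi_C=N$ splits, $d(\cdot,C)^2$ is a sum of functions of the two components. So $C$ and $G$ are products.

An option set $O$ with fixed variables in $C$ is also a product, by Lemma 3.2(c). Suppose that $(s,t)$ is a bounded gap of $O_e$. At its midpoint, the derivative of $\Phi_{O_e}$ jumps by $t-s$. By Lemma 3.2(b), the derivative of $\Phi_{C_e}$ jumps by at least as much, so $C_e$ misses $(s,t)$. Thus $O_e$ is the intersection of $C_e$ with an interval, and the height of $F$ is a clamp in each variable on $C_e^n$. Observation 2.4 and Lemma 3.2(c) give the formula. The last assertion follows from the formula and Lemma 3.1(a). □

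In the next two lemmas, $n=2$ and $C$ is not convex. For $p,q\in C$ write $pq=F(p,q)$. This operation is commutative, idempotent, and continuous on $C$, and $O(q)=Cq$. Applying Lemma 3.2(c) along $[p,x)$ shows that
$$\text{if }p\text{ is a nearest point of }C\text{ to }x,\text{ then }pq\text{ is a nearest point of }Cq\text{ to }x.\tag{11}$$
When we use (2) in a limit, we first translate each triple slightly so that it lies in $G$.

**Lemma 6.2.** *After a translation, there are a unit vector $e$ and $h>0$ with the following property. Almost every $z\in e^\perp$ has exactly two nearest points $p_z,\tau_z$ in $C$, of heights $-h$ and $h$, and $F(\tau_z,y)$ has height $h$ for all $y\in G$ with $y_e<0$.*

*Proof.* Chebyshev sets in $X$ are convex [7, Chapter 12]. So we may assume that the set $M$ of nearest points of $C$ to $0$ has at least two points. It is a compact subset of a sphere about $0$. By (11), $Mq=M\cap Cq$ for $q\in M$.

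Write $m(a)$ for the maximizer of $\langle a,\cdot\rangle$ on $M$ when it is unique. It exists for almost all $a$, and $m(p)=p$ for $p\in M$. As $\varepsilon\downarrow0$, nearest points of $C$ to $\varepsilon a+o(\varepsilon)$ cluster only at maximizers of $\langle a,\cdot\rangle$ on $M$. Hence (11) gives, for $q\in M$,
$$\text{if }p\text{ maximizes }\langle a,\cdot\rangle\text{ on }M,\text{ then }pq\text{ maximizes it on }Mq.\tag{12}$$
If the maximizer is not unique, first replace $a$ by $a+sp$ and let $s\downarrow0$.

Let $q=m(b)$, $q'=m(-b)$, and $p\in M$. Apply (2) to the points $\varepsilon b$, $\varepsilon^2p$, and $-\varepsilon b+2\varepsilon^2p$. In the limit,
$$pq+pq'=p+qq'.\tag{13}$$

*Step 1: if $q\in M$ and $p\in Mq$, then $Mp\subset Mq$.* For $\lambda>0$, let $q_\lambda$ maximize $\langle q+\lambda p,\cdot\rangle$ on $M$. On $Mp$, the point $p=pq$ maximizes $\langle q,\cdot\rangle$ and uniquely maximizes $\langle p,\cdot\rangle$. By (12), $pq_\lambda=p$.

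Let $\Delta$ be the support function of $Mq_\lambda$ minus that of $Mq$. Almost everywhere, $\nabla\Delta(a)=m(a)q_\lambda-m(a)q$. These two points maximize $\langle q+\lambda p,\cdot\rangle$ and $\langle q,\cdot\rangle$ on $Mm(a)$, so $\langle\nabla\Delta,p\rangle\ge0$. Both support functions are differentiable at $p$ with gradient $p$. Hence $\Delta(a)\le\lim_{s\to\infty}\Delta(a+sp)=0$.

Thus $Mq_\lambda\subset\operatorname{conv}Mq$. Since $M$ lies on a sphere, $Mq_\lambda\subset Mq$. As $\lambda\to\infty$ we have $q_\lambda\to p$, and the claim follows.

*Step 2: $\operatorname{conv}M$ is a right prism.* Take $q,q'$ as in (13), and put $\tau=qq'$. If $p\in M\tau$, then $pq=pq'=p$ by Step 1, and (13) gives $p=\tau$. So $M\tau=\{\tau\}$. By commutativity only one point has this property, so $\tau$ does not depend on $b$.

By (12) and (13),
$$\operatorname{conv}M+\tau=\operatorname{conv}Mq+\operatorname{conv}Mq'.$$
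For $p\in Mq$ and $p'\in Mq'$, it follows that $\|p+p'-\tau\|\le\|\tau\|$. Equivalently, $\langle p-\tau,p'-\tau\rangle\le0$.

Next, (13) gives $q\,m(a)+q\,m(-a)=q+\tau$ for almost all $a$, and likewise for $q'$. Adding these and using (13) again, we get $m(a)+m(-a)=q+q'$. The points $m(a)$ in question are dense in $M$. So $Mq$, $Mq'$, and $M$ are symmetric about $(q+\tau)/2$, $(q'+\tau)/2$, and $(q+q')/2$, respectively. In particular $q+q'-\tau\in M$, so $q-\tau\perp q'-\tau$.

The four inner products of $p-\tau$ or $q-p$ with $p'-\tau$ or $q'-p'$ are therefore non-positive and have sum $0$. Hence
$$Mq-\tau\ \perp\ Mq'-\tau.\tag{14}$$
Since $M$ is centrally symmetric, every point of $M$ can serve as $q$.

Choose $p\in M\setminus\{\tau\}$ with $\dim E(Mp)$ least. Suppose that $Mp$ contains a point $q\ne p,\tau$. Then $Mq\subset Mp$ by Step 1. By (13) and (14), the non-zero vector $pq'-\tau=p-q$ of $E(Mp)$ is orthogonal to $E(Mq)$. This contradicts the choice of $p$. So $Mp=\{p,\tau\}$.

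Write $\tau-p=2he$, with $h>0$ and $\|e\|=1$. Then $p$ and $\tau$ have heights $-h$ and $h$, and $\operatorname{conv}M$ is a right prism with lateral edge $[p,\tau]$.

*Step 3: the tie extends along $e^\perp$.* Let $b=(p+\tau)/2$, and let $y\in G$ with $y_e\ne0$. Apply (2) to $y$ and the two points $\varepsilon b\pm\varepsilon s(y-\varepsilon b)$. Let $\varepsilon\downarrow0$, and then $s\downarrow0$. By Step 2, the nearest points to these two points tend to $p$ and $\tau$, according to the sign of the height. Since $p\tau=\tau$, we obtain
$$F(\tau,y)-F(p,y)=\begin{cases}2he&\text{if }y_e<0,\\0&\text{if }y_e>0.\end{cases}\tag{15}$$
By (11), $F(\tau,y)$ and $F(p,y)$ have the same norm. So for $y_e<0$ their heights are $h$ and $-h$. By monotonicity, their common height for $y_e>0$ is at least $h$.

Thus $\Phi_{Cp}$ is not differentiable at any point of $e^\perp$. By Lemma 3.2(b), neither is $\Phi_C$. But the restriction of $\Phi_C$ to $e^\perp$ is differentiable at almost every $z\in e^\perp$. The nearest points to such a $z$ lie on a line parallel to $e$. So there are exactly two of them, $p_z$ and $\tau_z$, with heights $-h_z<0<h_z$. By continuity, $pp_z$ has height $-h$, and $p\tau_z$ has height at least $h$.

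By (11), $p_z\tau_z$ is one of $p_z,\tau_z$, and the derivation of (15) applies at $z$. If $p_z\tau_z=p_z$, it would give $p\tau_z=pp_z$, which is false. So $p_z\tau_z=\tau_z$. Hence, for $y_e<0$, the points $F(\tau_z,y)$ and $F(p_z,y)$ have heights $h_z$ and $-h_z$. Taking $y=p$ gives $h_z=h$. □

**Lemma 6.3.** *The vector $e$ of Lemma 6.2 separates $F$.*

*Proof.* For almost all $x,y$ with $y_e<x_e<0$, the line through them meets $e^\perp$ at a point $z$ as in Lemma 6.2. Apply (2) with an endpoint tending to $z$ from above along this line. We get
$$F(\tau_z,y)+N(x)=F(\tau_z,x)+F(x,y),$$
so $F_e(x,y)=N_e(x)$. Thus $\partial_yF_e=0$ on $\{y_e<x_e<0\}$. By Lemma 3.1(b), this extends to $\{y_e<\min(x_e,0)\}$. There, $F_e(x,y)=g(x)$ for $x,y\in G$, where $g$ is continuous on $G$.

Now apply (2) with an endpoint far below $e^\perp$. For all $x,y\in G$ with $x_e>y_e$, and by continuity also for $x_e=y_e$, we get
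$$F_e(x,y)=g(x)-g(y)+N_e(y).$$
Symmetry of $F$ at equal heights shows that $2g-N_e$ depends only on the height. On $G^2$, define the symmetric functions
$$R(x,y)=F(x,y)-\tfrac12(Nx+Ny),\qquad r(x,y)=\tfrac12\|F(x,y)\|^2-\tfrac14\|Nx\|^2-\tfrac14\|Ny\|^2 .$$
We have shown that $R_e$ depends only on the heights of $x$ and $y$. Since $R$ is a gradient in each variable, its other component depends only on the components of $x$ and $y$ in $e^\perp$.

For fixed $y$, the function $\langle x,R\rangle-r$ differs from $\Phi_{O(y)}-\frac12\Phi_C$ by an affine function. It has gradient $R$ and vanishes at $x=y$. So $r$, like $R$, is the sum of a function of the heights and a function of the remaining components. Each summand vanishes when its two arguments agree.

The definitions give
$$\tfrac14\|Nx-Ny\|^2=\langle Nx+Ny,R\rangle+\|R\|^2-2r .$$
Take a rectangle with consecutive vertices $v_1,v_2,v_3,v_4\in G$ and one side parallel to $e$. Add this identity over the four sides, and subtract it over the two diagonals. The right sides cancel. By Euler's quadrilateral identity, the left sides give
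$$\|Nv_1-Nv_2+Nv_3-Nv_4\|^2=0 .$$
Hence $N_e(z+te)=\alpha(t)+\beta(z)$ for almost all $t\in\mathbb R$ and $z\in e^\perp$. As $t\downarrow0$, the left side tends to $h$ for almost every $z$. So $\beta$ is constant. Since $N$ is a gradient, it splits along $e$, and therefore so does $F$ on $G^2$. □

*Proof of Theorem 6.1.* Let $n=2$. If $C$ is convex, Theorem 4.1 applies. Otherwise some $e$ separates $F$. By Lemma 6.1, the other factor is given by a symmetric separate nearest point mapping on $e^\perp$. By induction on the dimension, $F$ is, on $G^2$, the direct sum of a cone mapping and one-dimensional factors as in Lemma 6.1.

Let $n\ge3$. For $y\in G^{n-1}$, let $O(y)$ be its option set. By Lemma 3.2(a), the description just obtained holds on $G^2$ for each section of two variables through $y$. So $\operatorname{conv}O(y)$ is the product of a translated self-dual cone and a box, and contains no line. Consider the projections that split it and have range in $E(O(y))$. By Observation 2.2, the minimal non-zero ones have mutually orthogonal ranges. Call these ranges the *blocks* of $y$.

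A block $Y$ with $\dim Y\ge2$ belongs to the cone part of each of these sections. It therefore persists when one $y_j$ is changed, and so is a block of every $y\in G^{n-1}$. But then $P_YO(y)$ is a translated pointed cone with vertex $P_Yy_j$ for every $j$. This is impossible, since there are at least two independent variables $y_j$. Thus all blocks are lines, and each of these sections acts coordinatewise in some orthonormal basis.

Suppose that $\mathbb Re$ is a block of $y$. Then it is an axis of each section of two variables through $y$. Changing one variable at a time, we see that it is a block of every $y'\in G^{n-1}$ with the same heights as $y$. By Lemma 3.2(a), it is likewise a block of every $y'\in G^{n-1}$ near $y$. So it is a block whenever the vector of heights lies in a certain set of positive measure.

Heights along non-parallel vectors can be prescribed independently. Hence any two distinct blocks, of any two points of $G^{n-1}$, are blocks of a common point, and are therefore orthogonal. So all the $O(y)$ are products in one orthonormal basis. Each vector of this basis separates $F$.

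For every $n\ge2$, Lemma 6.1 now gives (i). Define $\widehat F$ using the cone and the constants found above. Nearest point mappings on $\mathbb R$ are monotone, so $F=N\circ\widehat F$ on $G^n$. For arbitrary $x$, Lemma 3.1(a) places $F(x)$ in the convex hull of the cluster values of $F|_{G^n}$ at $x$. These are nearest points of $C$ to $\widehat F(x)$. Since $F(x)\in C$, it is one as well. □

## 7. Examples

The following examples show that the alternatives in the theorems occur, and illustrate the roles of the hypotheses.

**Example 7.1.** *A symmetric separate projection of three variables need not act coordinatewise in any orthonormal basis.*

*Proof.* Take $F(x,y,z)=\operatorname{med}(x,y,z)$ on $L^2[0,1]$. By Lemma 5.1, only bands split $F$, and no band has rank one. □

**Example 7.2.** *Theorem 5.1 fails for $n=2$.*

*Proof.* Let $K=\{(u,t)\in\mathbb R^2\times\mathbb R:\|u\|\le t\}$. This cone is self-dual. The option sets of its cone mapping are translates of $K$, whereas those of a median mapping on $\mathbb R^3$ are polyhedral. □

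**Example 7.3.** *Every product of nonempty closed sets $C_1,\dots,C_m\subset\mathbb R$ is the image of a symmetric separate nearest point mapping of $n$ variables.*

*Proof.* Let $\rho_\alpha(t)$ be the least nearest point of $C_\alpha$ to $t$. For any median mapping $\widehat F$ on $\mathbb R^m$, put $F_\alpha=\rho_\alpha\circ\widehat F_\alpha$. Since $\rho_\alpha$ is monotone, in each variable $F_\alpha$ is $\rho_\alpha$ followed by a clamp of $C_\alpha$. This selects nearest points in the intersection of $C_\alpha$ with an interval. So $F$ is a symmetric separate nearest point mapping. If $\widehat F$ is onto, the image of $F$ is the whole product. □

On the other hand, Theorem 6.1 excludes the vertex set of a simplex of dimension at least two. This is an anonymous form of the Gibbard–Satterthwaite theorem.

**Example 7.4.** *Symmetry cannot be omitted from Theorems 4.1, 5.1, and 6.1. In infinite dimensions, uniqueness of nearest points in all option sets does not imply the conditions of Theorem 3.1.*

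*Proof.* Let $F(x)$ be the nearest point to $x_1$ in a Chebyshev set $D$. For the first assertion, take $D$ to be a disk in the plane. For the second, take $D$ to be a nonconvex Chebyshev set from [17]. □

We do not know whether Theorem 6.1 has an analogue in infinite dimensions, with a measurable family of closed sets $C_\omega\subset\mathbb R$ in place of $C_1,\dots,C_m$.
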